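# Delay Tolerance of Asynchronous Gradient Algorithms: Constant-Factor Conditions for Short Delays, Inapproximability for Long Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much communication delay the asynchronous gradient algorithm tolerates on a *given* strictly convex quadratic cost. Decisions are scalar, step-sizes are constant, and each pair of decision makers has its own delay bound, the same in both directions. When all delays are shorter than the time a decision maker needs to approach its best response, the classical condition on couplings times delays is necessary, up to a constant factor, for every such cost. For longer delays, the critical delay encodes the chromatic number of a graph, even for Hessians with condition number below 6. Unless P = NP, no polynomial-time condition then improves on the worst-case accuracy of the classical one by any fixed power.

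## 1. Introduction

This paper studies the gap between sufficient and necessary conditions for the convergence of asynchronous gradient algorithms. Suppose that $M$ decision makers minimize
$$J(x)=\tfrac12x'Hx,\tag{1.1}$$
where $H$ is symmetric and positive definite. Decision maker $i$ controls the scalar $x_i$ and updates it from possibly outdated values of the other components:
$$x_i(t+1)=x_i(t)-\gamma_i\sum_jH_{ij}\,x_j(\theta_{ij}(t)),\qquad t-\tau_{ij}\le\theta_{ij}(t)\le t.\tag{1.2}$$

Tsitsiklis and Athans [1983] viewed algorithms of this type as models of an organization. They proved convergence when the products of couplings and delays are small enough, and concluded that strongly coupled pairs should communicate often. They also observed that their condition may be far from necessary, and asked that the gap be narrowed.

The answer depends on a single time scale. Let $\omega=\max_i\gamma_iH_{ii}$. The fastest decision maker needs about $1/\omega$ steps to approach its best response to fixed information. We call $1/\omega$ the *relaxation time*.

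(1) For delays up to the relaxation time, the gap is only a constant factor. This holds for each individual $H$, whatever its signs or conditioning. Consequently, the classical condition estimates the critical delay $B^*$ within a factor $O(1+\omega B^*)$ (Section 3).

(2) Beyond the relaxation time, the gap cannot be closed efficiently. Unless P = NP, no polynomial-time algorithm estimates $B^*$ within a factor $O((1+\omega B^*)^{1-\epsilon})$, or within $O(M^{1/2-\epsilon})$, for any $\epsilon>0$. This remains true with one delay bound for all links, provided that one decision maker may control a vector (Section 4).

The second statement is our main result. The reason behind it is a scheduling phenomenon. Long delays let decisions take turns in reaching extreme values, and the number of turns needed to sustain an oscillation can be a chromatic number.

## 2. The Model and Known Convergence Conditions

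The bounds $\tau_{ij}=\tau_{ji}$ are nonnegative integers, with $\tau_{ii}=0$, and $\bar\tau$ is the largest of them. A *schedule* is any choice of the $\theta_{ij}(t)$ in (1.2). It is *in order* if every $\theta_{ij}$ is nondecreasing. The initial values $x(t)$, $-\bar\tau\le t\le0$, are arbitrary. We call $\tau$ *convergent* if $x(t)\to0$ for all schedules and all initial values.

Equation (1.2) is a special case of the additive model of [Tsitsiklis and Athans, 1983]. Let decision maker $i$ face the cost $J^i=\frac12H_{ii}x_i^2+\sum_{j>i}H_{ij}x_ix_j$. For $i<j$, he receives the decision $x_j$ and returns the marginal cost $H_{ij}x_i$. Bounding the ages of both messages by $\tau_{ij}$ gives (1.2).

Put $\Gamma=\operatorname{diag}(\gamma_i)$. Let $\Lambda$ be the largest eigenvalue of $\Gamma^{1/2}H\Gamma^{1/2}$, and let $\rho(\tau)$ be the largest eigenvalue of the nonnegative symmetric matrix
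$$W_{ij}=\sqrt{\gamma_i\gamma_j}\,|H_{ij}|\,\tau_{ij}.\tag{2.1}$$

To measure tolerance by one number, fix a *pattern* $\Theta$. This is a symmetric matrix with entries in $[0,1]$ and zero diagonal. At *level* $B$, the bounds are $\tau_{ij}=\lfloor B\Theta_{ij}\rfloor$. The *critical delay* $B^*$ is the least positive integer level that is not convergent, and is infinite if there is none.

All our convergence statements allow arbitrary schedules, and all our divergent schedules are in order. The results therefore also hold if convergence is required only for schedules that are in order.

Earlier work falls into two groups.

**A. Convergence conditions.** When no delay bound is fixed in advance, Chazan and Miranker [1969] gave an exact condition, namely a form of diagonal dominance. For bounded delays, sufficient conditions appear in [Tsitsiklis and Athans, 1983], [Tsitsiklis, Bertsekas and Athans, 1986] and [Bertsekas and Tsitsiklis, 1989]. Positive definite systems with a random order of updates are treated in [Avron, Druinsky and Gupta, 2015] and [Carson and Ma, 2026]. Link-dependent delays in decentralized optimization are treated in [Even, Hendrikx and Massoulié, 2021]. Tight rates, such as those of [Arjevani, Shamir and Srebro, 2020] for one fixed delay, refer to the worst cost in a class. They do not give the delays that a given cost tolerates.

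**B. Complexity.** Stability questions are known to be NP-hard for general switched linear systems [Tsitsiklis and Blondel, 1997] and for linear systems with several constant delays [Toker and Özbay, 1996]. Convergence of succinctly described finite-state asynchronous dynamics is PSPACE-complete [Jaggard, Schapira and Wright, 2009]. These results do not concern gradient iterations on convex costs. We know of no earlier inapproximability result for the critical delay of such iterations.

## 3. Short Delays

Part (a) of the following theorem is a spectral variant of Theorem 3.1 of [Tsitsiklis and Athans, 1983], proved by the usual descent argument. Part (b) is the new converse.

**Theorem 3.1.**

(a) If $\rho(\tau)<1-\Lambda/2$, then $\tau$ is convergent.

(b) If
$$\rho(\tau)\ge2\left(1+\sqrt{\omega\bar\tau}\right)^2,\tag{3.1}$$
then some schedule with constant delays has a geometrically growing solution.

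**Proof.** Rescaling $x_i$ by $\sqrt{\gamma_i}$ lets us assume that $\Gamma=I$. Then $H_{ii}\le\omega$.

(a) Let $v(t)=x(t+1)-x(t)$. For $t\ge0$ we have $v(t)=-Hx(t)+e(t)$, where
$$|e_i(t)|\le\sum_j|H_{ij}|\sum_{s=1}^{\tau_{ij}}|v_j(t-s)|.$$
Also
$$J(x(t+1))-J(x(t))\le-(1-\Lambda/2)\|v(t)\|^2+v(t)'e(t).$$
Put $a_i^2=\sum_{-\bar\tau\le t<T}v_i(t)^2$. The Cauchy–Schwarz inequality gives
$$\sum_{0\le t<T}v(t)'e(t)\le a'Wa\le\rho(\tau)\|a\|^2.$$
Since $J\ge0$, it follows that $\sum_t\|v(t)\|^2<\infty$. Hence $v$, $e$, $Hx$ and $x$ all tend to zero.

(b) Let $w\ge0$ be a unit vector with $w'Ww=\rho(\tau)$. Given signs $\sigma_i=\pm1$, put $u_i=\sigma_iw_i$. Give the link $ij$ the constant delay $d_{ij}=\tau_{ij}$ if $H_{ij}\sigma_i\sigma_j>0$, and $d_{ij}=0$ otherwise. Then $x(t)=z^ty$ solves (1.2) if and only if $D(z)y=0$, where
$$D(z)=(z-1)I+\big[H_{ij}z^{-d_{ij}}\big].$$
This matrix is symmetric, and $D(1)=H$ is positive definite.

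Take $s=\sqrt{\omega/\bar\tau}$. Bernoulli's inequality gives $1-(1+s)^{-\tau_{ij}}\ge s\tau_{ij}/(1+s\bar\tau)$. Therefore
$$u'D(1+s)u\le s+u'Hu-\frac{s}{1+s\bar\tau}\sum_{i\ne j}(H_{ij}\sigma_i\sigma_j)^+\,\tau_{ij}w_iw_j.$$
Average over independent uniform signs, as in the usual bound for maximum cuts. The average of the right side is at most
$$s+\omega-\frac{s\rho(\tau)}{2(1+s\bar\tau)}.$$
This is nonpositive by (3.1), because $\omega/s=s\bar\tau=\sqrt{\omega\bar\tau}$. For some signs, then, $D(1+s)$ is not positive definite. By continuity, $D(z)$ is singular for some $z\in(1,1+s]$. ∎

Let $B_0$ be the least level at which $\rho(\tau)\ge1/2$. For rational data, it can be found in polynomial time by bisection.

**Corollary 3.2.** If $\Lambda\le1$, then $B_0\le B^*$ and $\min\{B^*,1/\omega\}\le16B_0$. In particular, if $B^*$ is finite,
$$B_0\le B^*\le16\,(1+\omega B^*)\,B_0.\tag{3.2}$$

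**Proof.** Levels below $B_0$ are convergent by part (a). Suppose that $16B_0\le1/\omega$. At level $16B_0$ we have $\rho(\tau)\ge8$ and $\omega\bar\tau\le1$, so part (b) gives $B^*\le16B_0$. Finally, $B^*=\min\{B^*,1/\omega\}\cdot\max\{1,\omega B^*\}$. ∎

Two remarks are in order.

1. As $\Lambda$ and $\omega\bar\tau$ tend to zero, the thresholds in parts (a) and (b) tend to 1 and 2, respectively.

2. Suppose that a twice continuously differentiable cost has Hessian $H$ at a nondegenerate local minimum. The schedule in part (b) gives a time-invariant recursion whose linearization has an eigenvalue $z>1$. Under (3.1), that minimum is therefore unstable.

## 4. Long Delays

We now show that the factor $1+\omega B^*$ in (3.2) cannot be replaced by a smaller power.

**Theorem 4.1.** Let $G=(V,E)$ be a graph with at least one edge and with chromatic number $\chi$. One can construct in polynomial time a rational matrix $H$ of size $M=2N+2$, where $N\le4(|V|+|E|)$, and a pattern with entries in $\{0,1\}$, such that:

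(a) $H$ has unit diagonal, and its eigenvalues lie in $[0.29,\,1.71]$.

(b) For every common step-size $\gamma\in(0,1]$,
$$\frac{\chi-8}{12}\;\le\;\gamma B^*\;\le\;120\,\chi\ln N.\tag{4.1}$$

(c) Inequality (4.1) also holds when $N$ of the variables form the vector decision of a single decision maker, who sends it whole, and all links between distinct decision makers have the same bound $B$.

**Corollary 4.2.** Fix $0<\epsilon<1/2$ and $C\ge1$. Consider instances with $\gamma_i=1/2$, a Hessian as in (a), a 0–1 pattern and finite $B^*$. Unless P = NP, no polynomial-time algorithm always returns a number $B_1$ with
$$B_1\le B^*\le C(1+\omega B^*)^{1-\epsilon}B_1,$$
and none always returns a number $B_1$ with
$$B_1\le B^*\le CM^{1/2-\epsilon}B_1.$$
Unless NP = coNP, such lower bounds $B_1$ cannot always be given polynomial-length proofs that are checkable in polynomial time. The same statements hold in the model of (c).

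These instances have $\Lambda\le1$, so (3.2) applies to them. The proof of the theorem occupies Subsections A to C.

### A. The cost function

Let $N=2k^2$ be the least number of this form that is at least $|V|+|E|$. Then $8\le N\le4(|V|+|E|)$. There are $N$ *workers*, $N$ *relays* and two *hubs*. One worker is assigned to each vertex and one to each edge. The remaining workers are idle.

Define a symmetric $N\times N$ matrix $S$ as follows. For each edge $e$, with its endpoints $u,v$ in either order, set $S_{eu}=S_{ue}=1$ and $S_{ev}=S_{ve}=-1$. All other entries are zero. Let $d_i=\sum_j|S_{ij}|\le N$, and let $\bar d$ be the average of the $d_i$. Put
$$\eta=\frac1{100N^3},\quad\delta=\frac{\eta}{8N},\quad\kappa=\frac1{10^6N^4},\quad\mu=1+\eta\bar d,\quad\beta=1-\frac{\kappa(\mu-\delta)}2.$$
Direct calculation gives $\eta N\le10^{-3}$, $0.99\le\beta^2\le1$, and
$$\eta^2N^2=0.08\,\delta,\qquad\kappa=0.0008\,\delta,\qquad\big|\beta^2(1+\kappa\mu)-1-\kappa\delta\big|\le\kappa^2\mu^2\le\frac{\kappa\delta}{1000}.\tag{4.2}$$

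Let $\sigma_{1i}=1$ for all $i$, and let $\sigma_{2i}=\pm1$ with $\sum_i\sigma_{2i}=0$. The workers control $\xi\in\mathbb R^N$, the relays control $y\in\mathbb R^N$, and the hubs control $\psi\in\mathbb R^2$. The cost is
$$J=\tfrac12\big(\|\xi\|^2+\|y\|^2+\|\psi\|^2\big)-\tfrac\eta2\,\xi'S\xi-\sqrt\kappa\,\xi'y-\frac\beta{2k}\sum_{l,i}\sigma_{li}\psi_ly_i.$$
The pattern is 0 between workers and 1 for every other pair.

The two rows of $\sigma$ are orthogonal, so the relay–hub coupling has norm $\beta/\sqrt2$. Hence $\|H-I\|\le1/\sqrt2+\eta N+\sqrt\kappa<0.71$, which proves (a).

Now merge the workers into one decision maker. Relay $i$ uses only the component $\xi_i$ of the vector it receives, and its own message affects only that component. The set of trajectories is therefore unchanged, and (c) follows from (b).

Write $\xi=\sqrt\kappa\,x$ and $\psi=kw$. Denote by a hat a received value, which is at most $B$ steps old on the link in question. For a sequence $f$ that is bounded on left half-lines, define
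$$(Ff)(t)=\gamma\sum_{m\ge1}(1-\gamma)^{m-1}f(t-m).$$
This is a weighted average of past values. For trajectories that extend to $t=-\infty$ and are bounded on left half-lines, the algorithm is equivalent to
$$x=F(\eta Sx+\hat y),\tag{4.3}$$
$$y_i=F\Big(\kappa\hat x_i+\frac\beta2\sum_l\sigma_{li}\hat w_l\Big),\tag{4.4}$$
$$w_l=F\Big(\frac\beta N\sum_i\sigma_{li}\hat y_i\Big).\tag{4.5}$$

Let $|\cdot|$ denote the maximum norm. Suppose that the hub term in (4.4) is bounded by $h$ on a left half-line, and let $Y=\sup|y|$ there. Equation (4.3) gives $|x|\le Y/(1-\eta N)$, and then (4.4) gives $Y\le h+1.5\kappa Y$. Thus
$$|x|\le(1+2\eta N)Y\le1.5\,Y,\qquad Y\le(1+2\kappa)h.\tag{4.6}$$

### B. Convergence when $12\gamma B+8<\chi$

*Step 1: reduction to bounded solutions.* Suppose that some trajectory does not tend to zero. Then there are $c>0$ and times $t_n\to\infty$ at which its norm is positive and at least $c$ times its largest earlier norm. For an unbounded trajectory take record times, and for a bounded one take times approaching the upper limit.

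Shift $t_n$ to 0 and normalize the value there. Each delay takes finitely many values, so a diagonal argument produces a schedule and a nonzero bounded solution of (4.3)–(4.5) on $t\le0$. We show that no such solution exists.

If $y\equiv0$, then $x$ and $w$ vanish too. So assume that $\sup|y|=1$, and let $R=\sup|w|$. By (4.6),
$$1\le(1+2\kappa)\beta R.\tag{4.7}$$

*Step 2: when a worker can be extreme.* Let $\zeta=Fx$, so that $x=F\hat y+\eta S\zeta$. We have $|\zeta|\le1+2\eta N$ and
$$|\zeta(t+1)-\zeta(t)|=\gamma|x(t)-\zeta(t)|\le3\gamma.\tag{4.8}$$
Every worker satisfies
$$|x_i(t)|\le b_i:=1+\eta d_i+2\eta^2N^2.$$
By (4.2), the average of the $b_i$ is $\mu+0.16\delta$.

Say that a vertex $v$ is *served* at time $t$ with sign $a=\pm1$ if $aS_{ve}\zeta_e(t)\ge1/2$ for every edge $e$ at $v$. If $v$ is not so served, then one of the $d_v$ terms of $a(S\zeta)_v$ is below $1/2$. In that case
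$$a\,x_v(t)\le b_v-\eta/2.\tag{4.9}$$

*Step 3: some vertex is not served.* Fix $t\le0$. Let $L_0=\lceil1/\gamma\rceil$ and $I=\{t-2B-L_0,\dots,t-1\}$. Suppose that every vertex $v$ is served at some time $t_v\in I$, with sign $a_v$. Give $v$ the color
$$\big(a_v,\ \lfloor3\gamma(t_v-\min I)\rfloor\big).$$
The endpoints of $I$ differ by at most $2B+1/\gamma$, so at most $12\gamma B+8$ colors are used.

Let $e$ join $u$ and $v$, with $a_u=a_v$. Since $S_{ue}=-S_{ve}$, we have $|\zeta_e(t_u)-\zeta_e(t_v)|\ge1$. By (4.8), $3\gamma|t_u-t_v|\ge1$, so $u$ and $v$ have different colors. We have properly colored $G$ with fewer than $\chi$ colors, which is impossible.

Hence some vertex $v$ is served at no time in $I$, with either sign. By (4.9), $|x_v|\le b_v-\eta/2$ throughout $I$.

*Step 4: contraction.* Let $t-B\le s\le t$. The first $L_0$ terms of $(F\hat x_v)(s)$ involve only times in $I$. Their total weight is $1-(1-\gamma)^{L_0}\ge1/2$. Therefore
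$$|y_v(s)|\le\beta R+\kappa(b_v-\eta/4),$$
while $|y_i(s)|\le\beta R+\kappa b_i$ for all $i$. Since $\eta/(4N)=2\delta$, the values that either hub uses at time $t$ satisfy
$$\frac1N\sum_i|\hat y_i(t)|\le\beta R+\kappa(\mu-1.84\delta).$$

This holds for every $t\le0$. By (4.5) and (4.7), $R\le gR$, where
$$g=\beta^2\big[1+\kappa(1+2\kappa)(\mu-1.84\delta)\big].$$
By (4.2),
$$g\le\beta^2(1+\kappa\mu)-1.84\beta^2\kappa\delta+2\kappa^2\mu\le1+\kappa\delta\,(1.001-1.8+0.002)<1.$$
Thus $R=0$, contrary to (4.7). This proves the left inequality in (4.1).

### C. Divergence at a level of order $\chi\ln N/\gamma$

As in [Chazan and Miranker, 1969], we choose delays that make terms of different signs reinforce each other. The new difficulty is that the links between workers have no delay, so the workers must take turns.

Let
$$L=\Big\lceil\frac2\gamma\ln\frac{10}{\kappa\delta}\Big\rceil,\qquad q=(1-\gamma/2)^L\le\frac{\kappa\delta}{10}.$$
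Since $10/(\kappa\delta)=8\cdot10^9N^8$ and $N\ge8$, we have $\gamma L\le40\ln N$. It is therefore enough to obtain divergence at level $3\chi L$.

For $r\in\mathbb Z$, *round* $r$ begins at time $t_r=r\chi L$. It consists of *slots* $1,\dots,\chi$, each of length $L$.

*Step 1: a pattern of signs.* Fix a proper coloring $c:V\to\{1,\dots,\chi\}$. Give each worker a switching slot $c_i$, a polarity $p_i$ and a peak slot $\pi_i$:

- For a vertex $v$, let $c_v=\pi_v=c(v)$ and $p_v=1$.
- For an edge $e$ with endpoints $u,v$ and $c(u)<c(v)$, let $c_e=c(v)$, $p_e=S_{ev}$ and $\pi_e=c(u)$.
- For an idle worker, let $c_i=\pi_i=p_i=1$.

In slot $m$ of round $r$, define $s_i=(-1)^rp_i$ if $m\ge c_i$, and $s_i=-(-1)^rp_i$ otherwise. Each sign changes once per round. We claim that
$$s_i\,(Ss)_i=d_i\quad\text{in slot }\pi_i.\tag{4.10}$$

It suffices to check even $r$. Consider a vertex $v$ in slot $c(v)$, where $s_v=1$, and an edge $e$ joining it to $u$. If $c(u)<c(v)$, then $e$ has switched and $s_e=S_{ev}$. If $c(u)>c(v)$, then it has not, and $s_e=-S_{eu}=S_{ev}$. In both cases $S_{ve}s_e=1$.

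Next consider an edge $e$ with $c(u)<c(v)$, in slot $c(u)$. Here $s_e=S_{eu}$, $s_u=1$ and $s_v=-1$, so $s_e(Ss)_e=2=d_e$. This proves (4.10).

Let $p_i'$ be the value of $s_i$ in slot $\pi_i$ of round 0.

*Step 2: the schedule.*

1. Throughout round $r$, relay $i$ and hub $l$ use each other's values at time $t_{r'}$. Here $r'\in\{r,r-1\}$ is chosen so that $\sigma_{li}(-1)^{r'}=(-1)^{r+1}$.
2. Throughout round $r$, relay $i$ uses $x_i(t_{r'}+\pi_iL)$. Here $r'\in\{r-1,r-2\}$ is chosen so that $p_i'(-1)^{r'}=(-1)^{r+1}$.
3. From the start of slot $c_i$ in round $r$ until the start of that slot in round $r+1$, worker $i$ uses $y_i(t_{r'})$. Here $r'\in\{r,r-1\}$ is chosen so that $(-1)^{r'}=(-1)^rp_i$.

On each link, $r-r'$ does not depend on $r$. The schedule is therefore periodic and in order. No value used is more than $3\chi L$ steps old.

*Step 3: opening the loop.* Let $z\ge1$ and $R\in\mathbb R^2$. Feed the relays the number $(-z)^rR_l$ in place of each $w_l(t_r)$. The loop formed by workers and relays has gain at most $1.5\kappa<1$. Hence (4.3)–(4.5) have a unique solution that is bounded on left half-lines, given by a Neumann series. By uniqueness, a shift by one round multiplies this solution by $-z$.

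Write $w(0)=\Phi(z)R$, where $\Phi(z)$ is a $2\times2$ matrix. The value $w(0)$ is an absolutely summable linear combination of the numbers fed in with $r<0$. So $\Phi$ is continuous on $[1,\infty)$ and tends to zero at infinity.

If $\Phi(z)R=R$, the numbers fed in are the true values of the hubs, and we have a solution of the algorithm itself. It thus suffices to show that $\det(I-\Phi(1))<0$. The determinant then vanishes at some $z>1$, which gives a geometrically growing solution.

*Step 4: the matrix $\Phi(1)$.* If $R$ is a coordinate vector, (4.6) gives $|w(0)|\le(1+2\kappa)/2$. All entries of $\Phi(1)$ are therefore below 1 in absolute value.

Now take $R=(1,1)$. Define $X_i$ and $Y_i$ by
$$x_i(t_r+\pi_iL)=(-1)^rp_i'X_i,\qquad y_i(t_r)=(-1)^rY_i.$$
By (4.6), $|x|\le2$. By rules 1 and 2, the argument of $F$ in (4.4) equals $(-1)^{r+1}(\beta+\kappa X_i)$ throughout round $r$. The argument in (4.5) equals $(-1)^{r+1}\beta N^{-1}\sum_iY_i$.

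Put $q_0=(1-\gamma)^{\chi L}\le q$ and $\lambda=(1-q_0)/(1+q_0)\ge1-2q$. Following one round of each recursion gives
$$Y_i=\lambda(\beta+\kappa X_i),\qquad w_l(0)=\frac{\lambda\beta}N\sum_iY_i.\tag{4.11}$$
In particular, $|Y_i-\beta|\le2q+2\kappa\le3\kappa$.

By rule 3, the input to the workers during a slot is the constant vector $u$ with $u_i=s_iY_i$. Their iteration matrix $(1-\gamma)I+\gamma\eta S$ has maximum norm at most $1-\gamma/2$. At the end of the slot, $x$ is therefore within $4q$ of $(I-\eta S)^{-1}u$. This vector is within $4.5\kappa+2\eta^2N^2$ of $\beta(s+\eta Ss)$.

By (4.2), these errors total at most $\delta/4$. So (4.10) gives
$$X_i\ge\beta(1+\eta d_i)-\delta/4.$$
Substituting in (4.11) and using (4.2), we obtain
$$w_l(0)\ge(1-4q)\Big[\beta^2(1+\kappa\mu)-\frac{\kappa\delta}4\Big]\ge(1-0.4\kappa\delta)(1+0.74\kappa\delta)>1.$$

Both row sums of $\Phi(1)$ thus exceed 1. Hence $\Phi_{12}>1-\Phi_{11}>0$ and $\Phi_{21}>1-\Phi_{22}>0$, so that $\det(I-\Phi(1))<0$. This proves Theorem 4.1. ∎

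### D. Proof of Corollary 4.2

We use the theorem of Zuckerman [2007], which derandomizes [Feige and Kilian, 1998], in its gap form. For every $\alpha>0$, there is a polynomial-time map from Boolean formulas to graphs such that, with $\nu$ the number of vertices, satisfiable formulas give $\chi\le\nu^\alpha$ and unsatisfiable ones give $\chi\ge\nu^{1-\alpha}$.

Take $\alpha=\epsilon/3$ and apply Theorem 4.1 with $\gamma=\omega=1/2$. Then $M=O(\nu^2)$. Edgeless graphs and graphs of bounded size can be handled directly.

For a satisfiable formula, $B_1\le B^*=O(\nu^\alpha\ln\nu)$. For an unsatisfiable one, $B^*=\Omega(\nu^{1-\alpha})$. The first guarantee then gives $B_1=\Omega(\nu^{\epsilon(1-\alpha)})$, and the second gives $B_1=\Omega(\nu^{2\epsilon-\alpha})$. In either case $B_1=\Omega(\nu^{2\alpha})$.

Comparing $B_1$ with $\nu^{3\alpha/2}$ therefore decides satisfiability. Likewise, a short proof that $B^*\ge B_1>\nu^{3\alpha/2}$ would be a short proof of unsatisfiability. ∎

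We end the section with some remarks on the scope of these results.

1. The difficulty is not due to ill-conditioning, large step-sizes or disordered messages. The Hessian in Theorem 4.1 does not depend on $\gamma$, and (4.1) holds for arbitrarily small $\gamma$.

2. The statement about proofs covers Lyapunov functions and matrix inequalities, whenever they have polynomial size and can be verified in polynomial time.

3. Our costs lie within an inverse-polynomial distance of generalized diagonal dominance. We do not exclude an efficient test that is allowed a constant relative error in the couplings as well as in the delays. We also prove no hardness result for scalar decisions with one common bound on every link.

4. Theorem 3.1(b) uses scalar decisions, symmetric bounds and the pairwise form (1.2). We do not claim it for a general additive decomposition of the cost.

## 5. Implications for Organizational Design

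Tsitsiklis and Athans [1983] proposed a supervisor who sets the communication rates knowing only the degree of coupling between divisions. For costs of the form (1.1), our results show how much such a supervisor gives up.

Suppose that $\Lambda\le1$ and that a structure $\tau$ costs $\sum_{i<j}c_{ij}/(\tau_{ij}+1)$ to operate, where $c_{ij}\ge0$. Let $\tau$ be any convergent structure with $\omega\bar\tau\le1$. It may have been chosen with full knowledge of $H$.

By Theorem 3.1(b), $\rho(\tau)<8$. The structure $\lfloor\tau/16\rfloor$ then has $\rho<1/2$, and it costs at most 16 times as much. Hence the cheapest structure satisfying the convex constraint $\rho(\tau)<1/2$ is convergent, and it costs at most 16 times as much as any convergent structure with delays up to the relaxation time. Finding it requires only the step-sizes and the magnitudes $|H_{ij}|$.

With longer delays, much less communication may suffice. However, by Corollary 4.2, even a supervisor who knows the entire cost cannot efficiently determine in general how far a given pattern may be slowed down, unless P = NP.

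## 6. Conclusions

For quadratic costs with symmetric pairwise delay bounds, the relaxation time separates two regimes. Below it, the rule that communications should reflect couplings is necessary as well as sufficient, up to a constant factor, for every cost. Above it, the critical delay can be as hard to approximate as a chromatic number. In the worst case, and unless P = NP, no efficient condition improves the accuracy (3.2) of the classical one by a fixed power.
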